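\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tX}{\tilde{X}}

\begin{document}

\title{Approximating the Key--Storage Trade-Off of Physical Identifiers: Factor Two Without Eavesdropper Side Information, NP-Hard for Degraded Authentication Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yachongka, Yagi, and Ochiai showed that one auxiliary random variable describes the capacity regions of key agreement with physical identifiers when the authentication channel is degraded or less noisy. We ask how well these expressions can be evaluated in polynomial time on alphabets of size $N$. When the eavesdropper has no side information, we give a randomized polynomial-time algorithm that approximates the key--storage trade-off within a factor of two. For every test channel, its output contains one with at most twice the storage rate and at most twice the shortfall from the largest key rate, up to an arbitrarily small additive error. This is also a factor-two approximation of the information bottleneck in its rate-distortion form. Under the exponential time hypothesis, no polynomial-time algorithm for the same problem has additive error $\log N/(\log\log N)^c$, where $c$ is a constant. A physically degraded eavesdropper makes every constant factor NP-hard, even with noiseless enrollment. With noisy enrollment and no side information, the key rate at zero privacy leakage is NP-hard to approximate within any constant factor. The same method shows that the weighted sum capacity of degraded broadcast channels is NP-hard to approximate within any additive constant.
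\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{device} with a physical unclonable function (PUF) can rebuild its secret key on demand instead of storing it. At enrollment, an encoder measures the identifier through an \emph{enrollment channel} (EC) and produces a key and public helper data. At authentication, a decoder recovers the key from the helper data and a second measurement. An eavesdropper (Eve) reads the helper data and may have a measurement of her own. The channel from the identifier to the decoder and Eve is the \emph{authentication channel} (AC).

A designer wants a long key, short helper data, and little leakage about the identifier. The best trade-off among these is the capacity region. Its known descriptions are optimizations over test channels, and they can serve as a benchmark only if the optimization can be carried out. This paper studies when that is possible.

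\subsection{Related Work}
The trade-off between key rate and privacy leakage was determined in \cite{iw,lhp}, and that between key rate and public communication in \cite{cn}. Noisy enrollment, known as the hidden source model, was added in \cite{gk}, and Eve's measurement in \cite{kc,gksc}. The general expressions contain two auxiliary random variables. Yachongka, Yagi, and Ochiai \cite{yyo} reduced them to one for degraded and less noisy ACs.

Without Eve's measurement, the key--storage optimization is the conditional entropy bound of Witsenhausen and Wyner \cite{ww}, now usually called the information bottleneck \cite{tpb}. It is not a convex problem. The alternating method of \cite{tpb} need not reach a global optimum, and a grid evaluation of the envelope in \cite{ww} takes time exponential in the alphabet size. We know of no earlier polynomial-time algorithm with a constant-factor guarantee for all finite sources.

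The closest lower bound is due to Bruno and Vaccaro \cite{bv}. They prove that the information bottleneck is NP-hard, also with an additive error of order $|\mathcal X|^{-1-\alpha}$ for any fixed $\alpha>0$. This error vanishes as the alphabet grows, so approximation to within one bit remained possible. Hardness is also known for multiple access channels \cite{lals}, where it comes from the independence of the inputs.

\subsection{Motivations}
The reduction to one auxiliary random variable in \cite{yyo} was made to obtain computable regions, and it was applied there to binary and scalar Gaussian sources. A finely quantized PUF, or a block of correlated cells treated as one symbol, has a large alphabet and no evident symmetry. For such sources we ask whether the expressions of \cite{yyo} can be evaluated even roughly. The answer depends on the two features that distinguish that model from the one in \cite{iw,lhp}: Eve's measurement and the enrollment noise.

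\subsection{Summary of Contributions}
Let $N$ be the largest alphabet size, and call the distance from the largest possible key rate the \emph{key deficit}.
\begin{itemize}
\item If Eve has no side information, the key deficit and the storage rate can be approximated together within a factor of two, plus any additive $\epsilon$, in randomized polynomial time (Theorem~\ref{th:alg}).
\item In the same setting, the exponential time hypothesis (ETH) excludes an additive error of $\log N/(\log\log N)^c$ in polynomial time, and its gap version excludes $o(\log N)$ (Theorem~\ref{th:eth}). An error of $\log N$ is trivial. Our hypotheses are stronger than the assumption $\mathrm P\ne\mathrm{NP}$ of \cite{bv}.
\item If Eve's channel is physically degraded, approximation within any constant factor is NP-hard, even with a noiseless EC (Theorem~\ref{th:deg}).
\item If the EC is noisy and Eve has no side information, the key rate at zero privacy leakage is NP-hard to approximate within any constant factor (Theorem~\ref{th:hid}).
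\end{itemize}

Several ingredients come from elsewhere. The analysis of the algorithm uses conditionally independent copies, as do the proofs of non-Shannon inequalities \cite{zy,matus}. Its random-walk distributions are essentially the personalized PageRank vectors of local graph partitioning \cite{acl}; see also \cite{abs}. The proof of Theorem~\ref{th:eth} uses birthday repetition \cite{aim}, with an entropy argument modeled on the work on dense subgraphs in \cite{bkrw,man}. Since the source distribution must be computed without knowing a solution, we add a zero-knowledge construction in the spirit of \cite{gmw,kilian,fk}. Theorems~\ref{th:deg} and~\ref{th:hid} combine a theorem of Chan \cite{chan} with the duality between entropy and Brascamp--Lieb inequalities \cite{cc}.

\subsection{Modeling Assumptions}
Sources are independent and identically distributed (i.i.d.) on finite alphabets, and Eve is passive. The lower bounds concern the worst case over growing alphabets. They say nothing against closed forms for particular sources. All reductions are deterministic, so they exclude randomized algorithms under the randomized versions of the hypotheses.

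\subsection{Notation and Organization}
Logarithms are natural. We write $H_b$ for the binary entropy function, $D(\cdot\|\cdot)$ for relative entropy, $A^t$ for $(A_1,\dots,A_t)$, and $A-B-C$ for a Markov chain. Section~\ref{s2} formulates the problem, Section~\ref{s3} states the results, and Section~\ref{s4} applies them to two classical problems. Section~\ref{s5} concludes, and the appendices contain the proofs.

\section{System Models and Problem Formulations}\label{s2}
\subsection{System Models}
The identifier is $X^n$. The encoder, the decoder, and Eve observe $\tX^n$, $Y^n$, and $Z^n$, respectively, and each symbol has law $P_XP_{\tX|X}P_{YZ|X}$. The source is \emph{visible} if $\tX=X$. Eve has \emph{no side information} if $Z$ is constant.

In the generated-secret (GS) model, the encoder maps $\tX^n$ to a key $S\in\{1,\dots,M_S\}$ and helper data $J\in\{1,\dots,M_J\}$. In the chosen-secret (CS) model, $S$ is uniform and independent of the source, and $J$ is computed from $(\tX^n,S)$. In both models the decoder forms an estimate $\hat S$ from $(Y^n,J)$.

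\begin{Definition}
A triple $(R_S,R_J,R_L)\in\mathbb R_+^3$ is achievable if, for every $\delta>0$ and all large $n$, some code satisfies
\begin{gather*}
\Pr\{\hat S\ne S\}\le\delta,\qquad I(S;J,Z^n)\le\delta,\qquad H(S)+n\delta\ge\log M_S\ge n(R_S-\delta),\\
\log M_J\le n(R_J+\delta),\qquad I(X^n;J,Z^n)\le n(R_L+\delta).
\end{gather*}
The closures of the achievable sets in the two models are $\mathcal R_G$ and $\mathcal R_C$.
\end{Definition}

\subsection{The Capacity Regions With One Auxiliary Random Variable}
\begin{Theorem}[{Yachongka, Yagi, and Ochiai \cite[Theorem 2]{yyo}}]\label{th:yyo}
Suppose that $X-Y-Z$. Then $\mathcal R_G$ is the union, over finite-valued $U$ with $U-\tX-X-Y-Z$, of the triples in $\mathbb R_+^3$ that satisfy
\begin{equation}\label{region}
R_S\le I(U;Y|Z),\qquad R_J\ge I(U;\tX|Y),\qquad R_L\ge I(U;X|Y)+I(X;Z).
\end{equation}
The region $\mathcal R_C$ is obtained by replacing the second condition with $R_J\ge I(U;\tX|Z)$.
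\end{Theorem}

We call such a $U$ a \emph{test channel}. Since $I(U;\tX|Z)=I(U;\tX|Y)+I(U;Y|Z)$, we have $\mathcal R_C\subseteq\mathcal R_G$.

\begin{Remark}\label{rem:prod}
Treating $M$ independent source symbols as one multiplies both regions by $M$, because a code of length $n$ for the new source is a code of length $Mn$ for the old one. For constant $M$, the new distribution can be written down in polynomial time. The same applies to $M$ parallel uses of a broadcast channel.
\end{Remark}

\subsection{The Computational Problem}
The input is the table of a rational joint distribution with $\tX-X-Y-Z$. The largest key rate is $C_S=I(\tX;Y|Z)$. The key deficit and the storage rate of a test channel are
\begin{equation}
\Delta(U)=C_S-I(U;Y|Z)=I(\tX;Y|U,Z),\qquad R(U)=I(U;\tX|Y).
\end{equation}
These pairs determine the key--storage trade-off in both models. For a visible source they determine the entire regions, since the bound on $R_L$ is then $R(U)+I(X;Z)$. We measure additive errors through the support function
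\begin{equation}
\Phi(\mu)=\max_{\mathcal R_G}\,(R_S-\mu R_J)=C_S-\min_U\{\Delta(U)+\mu R(U)\},\qquad\mu>0,
\end{equation}
which lies in $[0,\log N]$.

ETH \cite{ipz} asserts that, for some $\delta>0$, 3SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. Gap-ETH \cite{dinur16,mr} asserts the same for distinguishing satisfiable formulas with $O(\nu)$ clauses from those in which every assignment violates some fixed fraction of the clauses.

\section{Statement of Main Results}\label{s3}
We begin with the algorithm.

\begin{Theorem}\label{th:alg}
Suppose that Eve has no side information. There is a randomized algorithm that, given $P_{\tX Y}$ and a rational $\epsilon\in(0,1)$, outputs a list of test channels in time polynomial in the input length and $1/\epsilon$. With probability at least $1-\epsilon$, the following holds. For every test channel $U$ and every $\kappa>0$, the list contains a $V$ with
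\begin{equation}\label{main}
\Delta(V)\le\Delta(U)+\kappa R(U)+\epsilon,\qquad R(V)\le R(U)+\frac{\Delta(U)}{\kappa}+\epsilon .
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{app:alg}. The optimization becomes convex once the distributions $P_{Y|V=v}$ are replaced by fixed predictions of $Y$. For $\kappa\ge1$, we show that good predictions are given by a random walk that depends only on the source. For $\kappa<1$, the encoder simulates a random number of the decoder's measurements.

\begin{Corollary}\label{cor:two}
Whenever the list has property \eqref{main}, it contains, for every $U$ and $s>0$, a $V$ with
\[
\Delta(V)\le(1+s)\Delta(U)+\epsilon,\qquad R(V)\le(1+1/s)R(U)+\epsilon .
\]
The choice $s=1$ gives a factor of two in both coordinates.
\end{Corollary}
\begin{proof}
Take $\kappa=s\Delta(U)/R(U)$. If $\Delta(U)=0$ or $R(U)=0$, let $\kappa\to0$ or $\kappa\to\infty$, respectively, and use that the list is finite.
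\end{proof}

\begin{Remark}
The factor applies to the key deficit, not to the key rate itself, so the guarantee is strongest near $C_S$. The list also gives a converse: no test channel improves on half of every listed pair, up to $\epsilon$. More precisely, each $(\Delta(U),R(U))$ dominates $\frac12(\Delta(V)-\epsilon,R(V)-\epsilon)$ for some listed $V$.
\end{Remark}

The next theorem shows that the multiplicative loss cannot be traded for a small additive one.

\begin{Theorem}\label{th:eth}
Consider the estimation of $\Phi(\mu)$ for a visible source without side information at Eve, where a rational $\mu\in[1,2]$ is part of the input and the input length is polynomial in $N$. There is a constant $c$ for which the following hold.
\begin{enumerate}
\item Under ETH, no algorithm with running time $N^{\log N/(\log\log N)^c}$ has bounded additive error.
\item Under ETH, no polynomial-time algorithm has additive error at most $\log N/(\log\log N)^c$.
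\item Under Gap-ETH, no polynomial-time algorithm has additive error $o(\log N)$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:eth}. By the third statement, under Gap-ETH the factor two cannot be replaced by one that tends to $1$ as $N$ grows.

We now give Eve a degraded measurement. Expression \eqref{region} still has one auxiliary random variable, but Corollary~\ref{cor:two} fails with any constant in place of two, unless NP has randomized polynomial-time algorithms.

\begin{Theorem}\label{th:deg}
For every $\epsilon\in(0,1/2)$ there is an $R>0$ with the following property. Given a visible source in which $Z$ is a function of $Y$ and $C_S=\frac12\log2$, it is NP-hard to distinguish between these cases:
\begin{enumerate}
\item[(a)] The triple $\big((1-\epsilon)C_S,\;R,\;R+I(X;Z)\big)$ belongs to $\mathcal R_C$, and hence to $\mathcal R_G$.
\item[(b)] Every triple in $\mathcal R_G$ with $\min\{R_J,\,R_L-I(X;Z)\}\le R/\epsilon$ has $R_S\le\epsilon C_S$.
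\end{enumerate}
\end{Theorem}

Thus it is hard to tell whether a given storage budget yields almost the whole key capacity, or whether a far larger budget yields almost none of it. Degraded ACs are less noisy, so the theorem covers that class too. By Remark~\ref{rem:prod}, every constant additive error is NP-hard as well.

Enrollment noise has a similar effect on the privacy-leakage rate.

\begin{Theorem}\label{th:hid}
Let $\epsilon\in(0,1/2)$. Given a hidden source in which $Y$ is a function of $X$ and Eve has no side information, it is NP-hard to distinguish between these cases:
\begin{enumerate}
\item[(a)] For some $R_J$, the triple $(1/\epsilon,R_J,0)$ belongs to $\mathcal R_C$, and hence to $\mathcal R_G$.
\item[(b)] Every triple in $\mathcal R_G$ has $R_S\le\epsilon(1+R_L)$.
\end{enumerate}
\end{Theorem}

Theorems~\ref{th:deg} and~\ref{th:hid} are proved in Appendix~\ref{app:np}. Theorem~\ref{th:alg} does apply to the sources of Theorem~\ref{th:hid}, but for hidden sources it does not control $R_L$.

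\section{Examples}\label{s4}
\subsection{The Information Bottleneck}
For $U-X-Y$, the rate-distortion form of the bottleneck functional is
\[
\mathcal L_\beta(U)=I(U;X)+\beta I(X;Y|U)=I(X;Y)+R(U)+(\beta-1)\Delta(U).
\]
It exceeds $I(U;X)-\beta I(U;Y)$ by the constant $\beta I(X;Y)$. For $\beta\le1$ a constant $U$ is optimal.

\begin{Corollary}
With probability at least $1-\epsilon$, the list of Theorem~\ref{th:alg} contains, for every $\beta>1$, a $V$ with
\[
\mathcal L_\beta(V)\le2\min_U\mathcal L_\beta(U)-I(X;Y)+\beta\epsilon .
\]
The three statements of Theorem~\ref{th:eth} hold for the estimation of $\min_U\mathcal L_\beta(U)$, with $\beta\in[3/2,2]$ part of the input.
\end{Corollary}
\begin{proof}
Use \eqref{main} with $\kappa=1/(\beta-1)$. For $\mu=1/(\beta-1)$ we have $\min_U\mathcal L_\beta(U)=\beta I(X;Y)-\Phi(\mu)/\mu$. The gap obtained in Appendix~\ref{app:eth} is therefore preserved up to a factor of two.
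\end{proof}

\subsection{Degraded Broadcast Channels}
For a broadcast channel with $X-Y_1-Y_2$, the capacity region is the union over $P_{UX}$ of the pairs with $R_1\le I(X;Y_1|U)$ and $R_2\le I(U;Y_2)$ \cite[Chapter 5]{ek}. This expression also has one auxiliary random variable.

\begin{Corollary}\label{cor:bc}
For physically degraded broadcast channels with finite alphabets, it is NP-hard to approximate the largest achievable value of $R_1+2R_2$ within any fixed additive constant.
\end{Corollary}

The proof is at the end of Appendix~\ref{app:np}.

\section{Conclusion}\label{s5}
The number of auxiliary random variables does not decide whether a capacity region can be evaluated efficiently. The key--storage trade-off admits a factor-two approximation when Eve has no side information, while every constant factor is NP-hard for degraded ACs. Two questions remain open in the first setting. We do not know whether the factor two can be lowered to $1+\epsilon$ for every fixed $\epsilon>0$, or whether a constant additive error is NP-hard.

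\appendices
\section{Proof of Theorem \ref{th:alg}}\label{app:alg}
Only $P_{\tX Y}$ matters here, so we write $X$ for $\tX$ and delete symbols of probability zero. Fix a test channel $U$ and put $\Delta=I(X;Y|U)$ and $R=I(U;X|Y)$. This $U$ appears only in the analysis.

\subsection{Random-Walk Predictions}
Define a stochastic matrix on $\mathcal Y$ by $M(y'|y)=\sum_xP_{X|Y}(x|y)P_{Y|X}(y'|x)$. For $\kappa\ge1$, let
\begin{equation}\label{Q}
Q_\kappa=\sum_{t\ge1}\frac1\kappa\Big(1-\frac1\kappa\Big)^{t-1}M^t=M\big(\kappa\,\mathrm{Id}-(\kappa-1)M\big)^{-1},
\qquad
d_\kappa(x,v)=D\big(P_{Y|X}(\cdot|x)\,\|\,Q_\kappa(\cdot|v)\big).
\end{equation}
Every test channel $V$ with values in $\mathcal Y$ satisfies
\begin{equation}\label{dist}
\Delta(V)\le\E\,d_\kappa(X,V),
\end{equation}
because the difference of the two sides is $\E\,D(P_{Y|V}(\cdot|V)\|Q_\kappa(\cdot|V))$.

\begin{Lemma}\label{lem:walk}
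For $\kappa\ge1$, some test channel $V$ with values in $\mathcal Y$ satisfies
\[
\E\,d_\kappa(X,V)\le\Delta+\kappa R,\qquad R(V)\le R+\Delta/\kappa .
\]
\end{Lemma}
\begin{proof}
Draw $(U,Y_0)$ from $P_{UY}$. For $t=1,2,\dots$, draw
\[
X_t\sim P_{X|YU}(\cdot|Y_{t-1},U),\qquad Y_t\sim P_{Y|X}(\cdot|X_t).
\]
Given $U$, the sequence $Y_0,X_1,Y_1,X_2,\dots$ is a Markov chain. By induction, $(U,X_t,Y_{t-1})$ and $(U,X_t,Y_t)$ both have law $P_{UXY}$. Let $T\ge1$ be an independent geometric variable with mean $\kappa$, so that $\Pr\{T=t\}\le1/\kappa$. Set
\[
(V,X,Y)=(Y_0,X_T,Y_T).
\]
Then $(X,Y)$ has law $P_{XY}$ and $V-X-Y$ holds, so $V$ is a test channel. Moreover, $T$ is independent of $(U,X,Y)$.

\emph{Analysis of Storage Rate:} Let $a_t=I(Y_0;X_t|U)$, so that $a_1=\Delta$. The Markov property and data processing give
\[
0\le I(Y_0;X_t|Y_t,U)=a_t-I(Y_0;Y_t|U)\le a_t-a_{t+1}.
\]
Hence
\[
I(V;X|Y)\le I(U,T,V;X|Y)=R+\sum_{t\ge1}\Pr\{T=t\}\,I(Y_0;X_t|Y_t,U)\le R+\frac{\Delta}{\kappa}.
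\]

\emph{Analysis of Key Deficit:} We split the distortion as
\[
\E\,d_\kappa(X,V)=\big[H(Y|U,V)-H(Y|X)\big]+\E\,D\big(P_{Y|UV}(\cdot|U,V)\,\|\,Q_\kappa(\cdot|V)\big).
\]
The bracket is at most $H(Y|U)-H(Y|X)=\Delta$. Next, $Q_\kappa(\cdot|Y_0)$ is the law that $Y_T$ would have if each $X_t$ were drawn from $P_{X|Y}(\cdot|Y_{t-1})$ instead. By data processing, the last term is at most the expected relative entropy between the two laws of $(T,X_1,Y_1,\dots,X_T,Y_T)$ given $(U,Y_0)$. By the chain rule, this equals
\[
\sum_{t\ge1}\Pr\{T=t\}\sum_{i=1}^t\E\,D\big(P_{X|YU}(\cdot|Y_{i-1},U)\,\|\,P_{X|Y}(\cdot|Y_{i-1})\big)=\E[T]\,I(U;X|Y)=\kappa R.\qedhere
\]
\end{proof}

The test channel in Lemma~\ref{lem:walk} depends on $U$, but $d_\kappa$ does not. Both bounded quantities are convex in $P_{V|X}$. The first is linear, and the second is an average over $y$ of mutual informations with the fixed input laws $P_{X|Y=y}$. A convex program can therefore find an equally good test channel without knowing $U$.

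\subsection{Simulated Measurements}
\begin{Lemma}\label{lem:copy}
Let $0<\kappa\le1$. Given $X$, let $Y,Y_1,Y_2,\dots$ be independent outputs of $P_{Y|X}$. Let $T\ge1$ be an independent geometric variable with mean $1/\kappa$. Then $V=(T,Y_1,\dots,Y_T)$ satisfies
\[
\Delta(V)\le\Delta+\kappa R,\qquad R(V)\le R+\Delta/\kappa .
\]
\end{Lemma}
\begin{proof}
Generate $U$ from $X$, independently of the outputs and of $T$. Put $b_t=I(U;Y_{t+1}|Y^t)$. The chain rule and data processing give $\sum_{t\ge1}b_t\le I(U;X|Y_1)=R$. Conditioning reduces entropy, so for every $t$,
\begin{equation}\label{copy}
I(X;Y_{t+1}|U,Y^t)=H(Y_{t+1}|U,Y^t)-H(Y|X)\le\Delta .
\end{equation}
It follows that $I(X;Y|Y^t)=I(U,X;Y_{t+1}|Y^t)\le b_t+\Delta$. Averaging over $T$ with $\Pr\{T=t\}\le\kappa$ proves the first bound. By the chain rule and \eqref{copy},
\[
I(Y^t;X|Y)\le I(U;X|Y)+I(Y^t;X|U,Y)\le R+t\Delta .
\]
Averaging over $T$ proves the second.
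\end{proof}

This $V$ takes infinitely many values, so we replace it by a sample. Draw $n_0$ independent values of $V$, and compute the corresponding posteriors $p_1,\dots,p_{n_0}$ of $X$ by Bayes' rule. Let $\hat P$ be their average. Define $P_{V'|X}(i|x)=p_i(x)/(n_0\hat P(x))$, with an arbitrary choice where $\hat P(x)=0$.

If $X$ had law $\hat P$, then $H(X|V')$ and $H(Y|V')$ would be averages of $n_0$ i.i.d.\ variables in $[0,\log N]$, with means $H(X|V)$ and $H(Y|V)$. Each $p_i(x)$ has mean $P_X(x)$ and variance at most $P_X(x)$. The total variation distance $\tau$ between $\hat P$ and $P_X$ therefore satisfies $\E\tau\le\sqrt{N/n_0}$. For $\tau\le1/2$, replacing $\hat P$ by $P_X$ changes each of the two conditional entropies by at most $\tau\log N+H_b(\tau)$, whatever the alphabet of $V'$ \cite{as}. Finally,
\[
\Delta(V')=H(Y|V')-H(Y|X),\qquad R(V')=H(X)-H(Y)-H(X|V')+H(Y|V').
\]
By the Markov and Chebyshev inequalities, $n_0=\mathrm{poly}(N,1/\epsilon,1/\delta)$ samples bring both quantities within $\epsilon$ of those of $V$, with probability at least $1-\delta$.

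\subsection{The Algorithm}
Let $B=\lceil1+\log N\rceil$, and let $\mathcal K$ be the set of multiples of $(\epsilon/B)^2$ in $[\epsilon/B,2B/\epsilon]$. The list consists of the following test channels.
\begin{enumerate}
\item A constant, and $V=X$.
\item For each $\kappa\in\mathcal K$ with $\kappa<1$, the sampled channel $V'$ above, with $\delta=\epsilon/(2|\mathcal K|)$.
\item For each $\kappa\in\mathcal K$ with $\kappa\ge1$, and all multiples $a,r$ of $\epsilon$ in $[0,B+3]$, a channel $P_{V|X}$ that minimizes the following function to within $\epsilon$:
\begin{equation}\label{cvx}
\max\{\E\,d_\kappa(X,V)-a,\;I(V;X|Y)-r\}.
\end{equation}
\end{enumerate}

In \eqref{cvx} we set $P_{V|X}(v|x)=0$ whenever $d_\kappa(x,v)=\infty$. Every $v$ with $P_{Y|X}(v|x)>0$ remains allowed, as the term $t=1$ of \eqref{Q} shows. The matrix $Q_\kappa$ is rational with polynomial description length, so the finite values of $d_\kappa$ are polynomially bounded. Thus \eqref{cvx} is an efficiently computable, polynomially bounded convex function on a product of simplices, and the ellipsoid method minimizes it in polynomial time \cite{gls}. In step 2, $\E T\le B/\epsilon$. Stopping after polynomially many operations therefore adds at most $\epsilon/2$ to the failure probability.

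Assume that step 2 succeeds, an event that does not involve $U$. Given $U$ and $\kappa>0$, put $a^*=\Delta+\kappa R$ and $r^*=R+\Delta/\kappa$. If $a^*\ge B$, the constant channel satisfies \eqref{main}. If $r^*\ge B$, then $V=X$ does.

Otherwise, move $\kappa$ to the nearest point of $[\epsilon/B,B/\epsilon]$ and round it up to a point of $\mathcal K$. Since $\Delta,R\le B$, this raises each of $a^*$ and $r^*$ by at most $2\epsilon$. If the new $\kappa$ is below $1$, Lemma~\ref{lem:copy} gives \eqref{main} with error $3\epsilon$. If not, round the new $a^*$ and $r^*$ up to multiples $a$ and $r$ of $\epsilon$. By Lemma~\ref{lem:walk}, the minimum of \eqref{cvx} is at most zero, and \eqref{dist} gives \eqref{main} with error $4\epsilon$. Running the algorithm with $\epsilon/4$ completes the proof.\qed

\section{Proof of Theorem \ref{th:eth}}\label{app:eth}
We use the following known result. It combines sparsification \cite{ipz}, Dinur's quasilinear PCP \cite{dinur07}, and the linear-size gap-preserving reductions to bounded-degree coloring \cite{petrank,bot}.

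\begin{Lemma}\label{lem:col}
There are constants $d\ge2$, $\eta_0>0$, and $c_0>0$ with the following property. Consider graphs with $n$ edges and maximum degree at most $d$, and the task of distinguishing $3$-colorable graphs from those in which every $3$-coloring has at least $\eta_0n$ monochromatic edges. Under ETH, this cannot be done in time $2^{O(n/(\log n)^{c_0})}$. Under Gap-ETH, there is a $\delta>0$ such that it cannot be done in time $O(2^{\delta n})$.
\end{Lemma}

We call the two kinds of graphs \emph{colorable} and \emph{far from colorable}. The identifier will be a random sample of local views of a masked coloring, and the decoder will see half of the sample.

\subsection{A Masked Coloring}
Replace each edge by a path of three edges that carry the relations $=,\ne,=$, in this order. The $\ne$-edges of the new graph are vertex-disjoint. Orient its edges arbitrarily.

Each vertex $v$ receives two variables $a_v,b_v$ ranging over the permutations of $\{1,2,3\}$, and a variable $c_v\in\{1,2,3\}$. Each edge $e=(u,v)$ receives two permutation variables $s_e,t_e$ and three \emph{checks}:
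\[
\text{(1) }\ s_e=a_ua_v^{-1},\qquad\text{(2) }\ t_e=b_us_eb_v^{-1},\qquad\text{(3) }\ c_u\text{ and }t_e(c_v)\text{ obey the relation of }e.
\]
There are $m=9n$ checks. Put $\sigma_v=(b_va_v)^{-1}(c_v)$. If the first two checks of $e$ hold, then $c_u=b_ua_u(\sigma_u)$ and $t_e(c_v)=b_ua_u(\sigma_v)$. The third check then holds exactly when $\sigma_u$ and $\sigma_v$ obey the relation of $e$.

This has two consequences. A coloring $\sigma$ that obeys all the relations, together with any \emph{masks} $(a_v,b_v)_v$, determines an assignment that passes all checks. If the graph is far from colorable, every assignment fails at least $\eta m$ checks, where $\eta=\eta_0/9$.

A \emph{view} is a check together with a satisfying assignment of its variables. There are at most $216m$ views. Two views \emph{conflict} if they give different values to a common variable. For a distribution $\rho$ on views, let $\pi(\rho)$ be the probability that two independent samples from $\rho$ conflict.

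\begin{Lemma}\label{lem:ent}
There are a constant $g>0$ and an integer $K\ge1$ such that, if the graph is far from colorable, every $\rho$ satisfies
\[
H(\rho)\le\log m-g+Km\,\pi(\rho).
\]
\end{Lemma}
\begin{proof}
A set of views without conflicts contains at most one view per check, and it extends to a global assignment. Its size is therefore at most $(1-\eta)m$.

Let $\phi(x)=x-x\log x$. This function is at most $1$, and it increases from $\phi(0)=0$ on $[0,1]$. We have
\[
H(\rho)-\log m=\frac1m\sum_w\phi(m\rho(w))-1 .
\]
Choose $\tau\in(0,1)$ with $216\,\phi(\tau)\le\eta/2$. The views with $m\rho(w)<\tau$ contribute at most $\eta m/2$ to the sum. Among the other views, at most $\tau^{-2}m^2\pi(\rho)$ pairs conflict. Deleting one view from each such pair shows that these views number at most $(1-\eta)m+\tau^{-2}m^2\pi(\rho)$. Take $g=\eta/2$ and $K=\lceil\tau^{-2}\rceil$.
\end{proof}

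Call two checks \emph{adjacent} if their edges coincide or share a vertex. Each check is adjacent to at most $6d$ checks, itself included.

\begin{Lemma}\label{lem:zk}
Take two adjacent checks, possibly equal, and let $F$ be the set of endpoints of their edges. Color $F$ so that the relations of these edges hold, and draw the masks on $F$ uniformly and independently. The joint law of the two resulting views does not depend on the coloring.
\end{Lemma}
\begin{proof}
The edges form a path with at most one $\ne$-edge. Hence such a coloring exists, and any two of them satisfy $\sigma'=\xi\sigma$ for a permutation $\xi$. If neither check is of type 3, the views do not involve the coloring. Otherwise, type 1 or type 2 is absent.

If type 1 is absent, replace $a_v$ by $a_v\xi^{-1}$ for all $v\in F$. If type 2 is absent, replace $b_v$ by $b_va_v\xi^{-1}a_v^{-1}$. Either substitution preserves the law of the masks, fixes each $s_e$, and changes $b_va_v$ to $b_va_v\xi^{-1}$. Combined with the change from $\sigma$ to $\sigma'$, it also fixes each $t_e$ and $c_v$. The masks that it alters occur in neither view.
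\end{proof}

\subsection{Construction of the Source}
Let $L=2\ell$ with $\sqrt m\le L\le\alpha_0m$, where $\alpha_0$ is a small constant. For a sequence of checks $I_1,\dots,I_L$, join two positions if their checks are adjacent. Let $\mathcal E$ be the set of sequences in which every connected component has at most two positions.

For a uniform sequence, three given positions form a connected triple with probability at most $p=3(6d/m)^2$. This event is mutually independent of all but at most $3L^2/2$ of the other such events. For small $\alpha_0$ we have $(1-2p)^{3L^2/2}\ge1/2$. The Lov\'asz local lemma \cite[Lemma 5.1.1]{alon}, with all weights equal to $2p$, gives $|\mathcal E|/m^L\ge(1-2p)^{L^3/6}$. Since $1-2p\ge e^{-4p}$,
\begin{equation}\label{lll}
\log|\mathcal E|\ge L\log m-72d^2L^3/m^2 .
\end{equation}

Draw $I^L$ uniformly from $\mathcal E$. Independently for each component, generate views of its checks as in Lemma~\ref{lem:zk}. The resulting sequence of views $W^L$ is exchangeable. No two of its entries conflict, because different components have disjoint vertex sets. Define
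\[
X=\tX=\text{the multiset of }W_1,\dots,W_L,\qquad Y=\text{the multiset of }W_1,\dots,W_\ell .
\]
Both alphabets have size at most $\binom{216m+L}{L}\le(600m/L)^L$. We pad them with unused symbols to size $N=\lceil(600m/L)^L\rceil$. The probability of a sequence is $1/|\mathcal E|$ times a product of constant-size terms, one for each component, and $|\mathcal E|$ can be counted by enumerating multisets. Thus $P_{XY}$ can be computed from the graph in time $N^{O(1)}$, and so can $H(W^L)$ and $H(W^\ell)$ to the accuracy we need.

For a test channel $U$ generated from $X$, the sequence $W^L$ is exchangeable given $U$. Therefore $I(U;X)=I(U;W^L)$ and $I(U;Y)=I(U;W^\ell)$. Conversely, if $W^L$ is exchangeable given $U$, then $U-X-W^L$, so $U$ is a test channel. Put
\[
\gamma=\frac{\ell}{5Km},\qquad\mu=\frac{1+\gamma}{1-\gamma}\in[1,2],\qquad\Psi(U)=(1+\gamma)H(W^L|U)-2H(W^\ell|U).
\]
Since $R(U)=I(U;X)-I(U;Y)$,
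\begin{equation}\label{psi}
\max_U\Psi(U)=(1-\gamma)\Phi(\mu)+(1+\gamma)H(W^L)-2H(W^\ell).
\end{equation}

\subsection{The Two Cases}
\emph{Colorable Graphs:} Fix a coloring that obeys all the relations. Let $U$ be the collection of all masks, drawn uniformly and independently of $I^L$. Let $W_i$ be the view of check $I_i$ in the resulting assignment. Different components use independent masks, so by Lemma~\ref{lem:zk} this $W^L$ has the law constructed above. It is exchangeable given $U$, and
\[
H(W^L|U)=\log|\mathcal E|,\qquad H(W^\ell|U)\le\ell\log m .
\]
By \eqref{lll},
\begin{equation}\label{yes}
\Psi(U)\ge\gamma L\log m-144d^2L^3/m^2 .
\end{equation}

\emph{Graphs Far From Colorable:} Let $U$ be any test channel, and set $x_i=H(W_i|U,W^{i-1})-\log m+g$. Exchangeability gives, for $i<L$,
\[
x_i-x_{i+1}=I(W_i;W_{i+1}|U,W^{i-1})\ge0 .
\]
Given $(U,W^{i-1})$, the views $W_i$ and $W_{i+1}$ have a common law $\rho$ and never conflict. Their mutual information is then at least $-\log(1-\pi(\rho))\ge\pi(\rho)$, by data processing. Averaging Lemma~\ref{lem:ent} over $(U,W^{i-1})$ yields
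\[
x_i\le Km\,(x_i-x_{i+1}).
\]
Let $G=\sum_{i=1}^\ell(x_i-x_{i+\ell})$. Since the $x_i$ are nonincreasing, $G\ge0$ and
\[
G\ge\sum_{i=1}^\ell i\,(x_i-x_{i+1})\ge\frac{\ell^2}{2Km}\max\{x_\ell,0\}.
\]
It follows that
\[
\sum_{i=1}^Lx_i=G+2\sum_{i>\ell}x_i\le G+2\ell x_\ell\le\Big(1+\frac{4Km}{\ell}\Big)G\le\frac G\gamma ,
\]
and hence
\begin{equation}\label{no}
\Psi(U)=\gamma L(\log m-g)+\gamma\sum_{i=1}^Lx_i-G\le\gamma L\log m-\frac{gL^2}{10Km}.
\end{equation}

\subsection{Choice of the Sample Size}
Take $\alpha_0$ so small that $144d^2\alpha_0\le g/(20K)$. By \eqref{psi}--\eqref{no}, the values of $\Phi(\mu)$ in the two cases lie on opposite sides of a computable interval of length at least $gL^2/(20Km)$. An estimate with error below a third of this length decides the coloring problem. Let $c=c_0+2$.
\begin{enumerate}
\item For a bounded error, take $L$ to be a large constant times $\sqrt m$. Then $\log N=\Theta(\sqrt m\log m)$, and the stated running time is $2^{O(m/(\log m)^{c_0})}$.
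\item Take $L=\Theta(m/(\log m)^{c_0+1})$. Then $\log N=\Theta(L\log\log m)$, so polynomial time is $2^{O(m/(\log m)^{c_0})}$. The error $\log N/(\log\log N)^c$ is $o(L^2/m)$.
\item Take $L=2\lfloor\alpha m\rfloor$ for a small constant $\alpha$. An error $o(\log N)$ is then $o(L^2/m)$. Polynomial time is $2^{O(\alpha\log(1/\alpha)m)}$, with an implied constant independent of $\alpha$.
\end{enumerate}
Each case contradicts Lemma~\ref{lem:col}.\qed

\section{Proofs of Theorems \ref{th:deg} and \ref{th:hid} and Corollary \ref{cor:bc}}\label{app:np}
\subsection{A Source From a Constraint System}
Fix $t\ge2$, and index $k=2^t-1$ disjoint sets of Boolean variables by the nonzero vectors $j\in\mathbb F_2^t$. An instance is a list of $m$ constraints. Constraint $e$ specifies, for each $j$, a variable $v_{e,j}$ from the $j$th set and a bit $s_{e,j}$. An assignment $\sigma$ satisfies $e$ if, for some $b\in\mathbb F_2^t$,
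\[
\sigma(v_{e,j})=s_{e,j}+\langle b,j\rangle\quad\text{for all }j .
\]
This $b$ is unique when it exists. The vectors $(\langle b,j\rangle)_j$ form a balanced pairwise independent subgroup of $\mathbb F_2^k$, so Chan's theorem applies. We state it with weights replaced by repeated constraints.

\begin{Lemma}[{Chan \cite[Theorem 1.1]{chan}}]
For fixed $t\ge2$ and $0<\eta\le2^{-k}$, it is NP-hard to distinguish \emph{good} instances, in which some assignment satisfies at least a fraction $1-\eta$ of the constraints, from \emph{bad} instances, in which none satisfies more than a fraction $2^{t-k}+\eta$.
\end{Lemma}

Let $\tX=(E,B)$ be uniform on $\{1,\dots,m\}\times\mathbb F_2^t$. Let $\Theta$ be an independent uniform nonzero vector, and set
\[
W=v_{E,\Theta},\qquad A=s_{E,\Theta}+\langle B,\Theta\rangle .
\]
The variable name $W$ determines $\Theta$. The bit $A$ is uniform and independent of $(E,W)$. The pair $(W,A)$ is the output of a channel with input $\tX$, and we write $H_p$ and $\E_p$ when the input has law $p$.

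\begin{Lemma}\label{lem:csp}
For a good instance, there is a function $U$ of $\tX$ that is independent of $E$ and satisfies
\begin{equation}\label{good}
H(U)=t\log2,\qquad I(U;A|W)\ge\log2-H_b(\eta).
\end{equation}
For a bad instance, every input law $p$ satisfies
\begin{equation}\label{bad}
k\,[\log2-H_p(A|W)]\le D(p\|P_{\tX})+1 .
\end{equation}
In particular, $k\,I(U;A|W)\le I(U;\tX)+1$ for every test channel $U$.
\end{Lemma}
\begin{proof}
For a good instance, fix a best assignment $\sigma$. Let $b_e$ be the vector that witnesses constraint $e$, with $b_e=0$ if $e$ is violated. Then $U=B+b_E$ is uniform and independent of $E$. Whenever $E$ is satisfied, $A=\sigma(W)+\langle U,\Theta\rangle$. Fano's inequality gives \eqref{good}.

For a bad instance, let $q(a|w)$ be the conditional law of $A$ given $W$ under $p$, taken to be uniform if $w$ has probability zero. Put
\[
f(e,b)=\prod_j2\,q\big(s_{e,j}+\langle b,j\rangle\,\big|\,v_{e,j}\big).
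\]
The left side of \eqref{bad} equals $\E_p\log f$. By Jensen's inequality, this is at most $D(p\|P_{\tX})+\log\E_{P_{\tX}}f$. Now assign each variable $w$ independently according to $q(\cdot|w)$. Constraint $e$ is satisfied with probability $2^{-k}\sum_bf(e,b)$. Therefore
\[
\E_{P_{\tX}}f\le2^{k-t}(2^{t-k}+\eta)\le2,
\]
which proves \eqref{bad}. The last claim follows by averaging over $p=P_{\tX|U=u}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:deg}}
Let $X=\tX$. According to an independent fair coin, either set $Y=(W,A)$ and $Z=W$, or erase both $Y$ and $Z$. Then $Z$ is a function of $Y$, and every test channel satisfies
\[
I(U;Y|Z)=\tfrac12I(U;A|W),\qquad I(U;X|Y)\ge\tfrac12I(U;X).
\]
Taking $U=X$ shows that $C_S=\frac12\log2$. Let $R=t\log2$. Choose $t$ so large that $(2R/\epsilon+1)/k\le\epsilon\log2$, and then choose $\eta$ with $H_b(\eta)\le\epsilon\log2$.

For a good instance, the $U$ of Lemma~\ref{lem:csp} has $I(U;Y|Z)\ge(1-\epsilon)C_S$. Both $I(U;X|Z)$ and $I(U;X|Y)$ are at most $H(U)=R$, so case (a) holds by Theorem~\ref{th:yyo}.

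For a bad instance, consider a triple in $\mathcal R_G$ with $\min\{R_J,R_L-I(X;Z)\}\le R/\epsilon$. Its test channel has $I(U;X)\le2R/\epsilon$. Hence $R_S\le(2R/\epsilon+1)/(2k)\le\epsilon C_S$, which is case (b).\qed

\subsection{Proof of Theorem \ref{th:hid}}
Choose a rational $\omega\in(0,\epsilon/4]$. With probability $\omega$, independently of everything else, set $X=Y=(W,A)$. Otherwise set $X=E$ and erase $Y$. We use disjoint alphabets in the two cases, so $Y$ is a function of $X$, and the EC is given by Bayes' rule. Every test channel satisfies
\[
I(U;Y)=\omega I(U;W,A),\qquad I(U;X|Y)=(1-\omega)I(U;E).
\]

For a good instance and small $\eta$, \eqref{good} gives a key rate of at least $\omega/2$ with $R_L=0$.

For a bad instance, use $I(U;W)\le I(U;E)$ and $I(U;\tX)\le I(U;E)+t$ to obtain
\[
I(U;W,A)\le I(U;E)+\frac{I(U;E)+t+1}{k}\le2I(U;E)+\frac{t+1}{k}.
\]
Every triple in $\mathcal R_G$ thus satisfies $R_S\le4\omega R_L+\omega(t+1)/k$.

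Now take $M=\lceil2/(\omega\epsilon)\rceil$ copies of the source, and choose $t$ with $M\omega(t+1)/k\le\epsilon$. By Remark~\ref{rem:prod}, good instances give case (a) and bad instances give case (b).\qed

\subsection{Proof of Corollary \ref{cor:bc}}
The channel input is $\tX=(E,B)$, now with an arbitrary distribution. Let $Y_2=(W,A)$ with probability $1/4$, and erase it otherwise. Let $Y_1=(E,Y_2)$.

For a good instance, the uniform input and the $U$ of Lemma~\ref{lem:csp} achieve $R_1=\log m$ and $R_2=\frac14(\log2-H_b(\eta))$.

For a bad instance and any $P_{U\tX}$, put $G=\log m-H(E|U)$. Then
\[
R_1\le H(E|U)+I(\tX;Y_2|E,U)\le\log m-G+\tfrac14\log2 .
\]
Also $I(U;W)\le I(U;E)\le G$, and the average relative entropy of $P_{\tX|U=u}$ from the uniform law is at most $G+t$. By \eqref{bad},
\[
R_2\le\frac14\Big(G+\frac{G+t+1}{k}\Big)\le\frac G2+\frac{t+1}{4k}.
\]
Hence $R_1+2R_2\le\log m+\frac14\log2+(t+1)/(2k)$. For large $t$ and small $\eta$, the two cases differ by at least $\frac18\log2$. Remark~\ref{rem:prod} multiplies this gap by any constant.\qed

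\end{document}
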